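# Accelerating Future-Dependent FTRL by Its Weights Alone: O(1/T) Convergence without Prediction or Alternation

Claude

*Autonomous unpublished manuscript*

## Abstract

Future-Dependent Follow-the-Regularized-Leader (FD-FTRL) is a family of algorithms for Extensive-Form Games (EFGs) with one free weight per decision point. One choice of the weights gives Counterfactual Regret Minimization (CFR), and the known guarantee for the family is $O(1/\sqrt T)$. We ask whether the weights alone can improve this rate when the players update simultaneously, keep their true cumulative losses, and make no predictions. They can. We set each weight from a discounted sum of the norms of the player's own past strategies. With a suitable constant discount, the average strategy has exploitability $O(1/T)$ for almost every zero-sum payoff on every game tree. The same holds for all payoffs when decisions are binary, a form in which every game can be written. In almost every EFG, both regrets stay bounded and the current strategies converge to a Nash equilibrium. In almost every matrix game they converge linearly. A parameter-free version keeps the $O(1/T)$ rate. The constants depend on the game.

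## 1 Introduction

Two-player zero-sum EFGs with imperfect information are usually solved by letting two regret minimizers play each other. The standard choice is CFR [1], whose average strategy is guaranteed to converge at rate $O(1/\sqrt T)$. Liu, Jiang, Li and Li [2] showed that CFR is a member of a larger family, FD-FTRL. Its implementation FD-FTRL(R), which also appears in [3] and builds on [4], has a weight $\lambda_j^t$ at each decision point. Their experiments show that the weights matter a great deal, but their bounds have order $1/\sqrt T$. This raises a question: *can a choice of weights change the order of convergence?*

Existing theory suggests that it cannot. With a fixed regularizer, FTRL conserves an energy in continuous time [5], and simultaneous discrete updates can only raise that energy [6]. The regret can grow like $\sqrt T$ even in Matching Pennies [7].

The faster methods that we know add another ingredient. Extragradient steps and predictions give $O(1/T)$ [8–10]. They have recently been combined with regret matching [11–13], including linear last-iterate results [14]. Alternating updates give $O(1/T)$ or $O(\log T/T)$; see [15, 16] and their references. Cycles can also be damped by perturbing the payoffs or the dynamics [17, 18], or by derivative action [19]. Closest in spirit to our question are non-monotone learning rates used on top of optimism [20], and negative step sizes for unconstrained problems [21].

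In this paper we propose *Feedback Weighting* (FW), which changes only the weights of FD-FTRL(R). The rule reads the player's own strategies and never reads the losses. Its delayed response removes energy, much as a thermostat does in molecular dynamics. To our knowledge, this gives the first $O(1/T)$ rate for simultaneous, prediction-free FTRL on unmodified losses in generic games, even among matrix games. The contributions are:

- An $O(1/T)$ rate for almost every EFG and for every EFG with binary decisions. Equilibria need not be unique or interior. A parameter-free version therefore solves every zero-sum EFG at this rate, once its decisions are split into binary ones.
- Bounded individual regrets and last-iterate convergence in almost every EFG, with a linear rate in almost every matrix game.

## 2 Preliminaries

We consider finite two-player zero-sum EFGs with perfect recall and follow the notation of [2]. Let $\mathcal J$ be the set of decision points of both players, and let $J=|\mathcal J|$. Point $j$ has $n_j$ actions and parent sequence $p_j$. The set $C_{j,a}$ contains the points whose parent sequence is $(j,a)$. Each player has a root point through which every play passes; a one-action root is added if necessary. Unmarked norms are Euclidean.

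### 2.1 Sequence-Form Strategy

Local decisions $\hat z_j\in\Delta^{n_j}$ define a sequence-form profile $z=(x,y)$ by $z[j]=z[p_j]\hat z_j$, with $z[p_j]=1$ at the roots. The profiles form the polytope
$$\mathcal Z=\mathcal X\times\mathcal Y=\Big\{z\ge0:\ \sum_a z[j,a]=z[p_j]\text{ for all }j\Big\}.$$
Note that $\|z\|^2\le J$ on $\mathcal Z$. For a polytope $S$, we write $\Pi_S$ for the nearest-point map onto $S$. We write $P_S$ for the orthogonal projection onto its *direction space*, the span of $S-S$.

A leaf $\ell$ has chance probability $\pi_\ell>0$, loss $\omega_\ell$ for player 1, and last sequences $\sigma_\ell,\sigma'_\ell$ of the two players. The expected loss is $x^\top Ay$, where $A=\sum_\ell\pi_\ell\omega_\ell\, e_{\sigma_\ell}e_{\sigma'_\ell}^\top$. *Almost every game* means every tree and all chance probabilities, with Lebesgue-almost every $\omega$.

### 2.2 Nash Equilibrium and Regret Minimization

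Define the skew-symmetric matrix $F$ by $Fz=(Ay,-A^\top x)$. The exploitability of $z$ is $\epsilon(z)=\max_{z'\in\mathcal Z}\langle -Fz,z'\rangle$, and Nash equilibria are its zeros.

In *self-play*, the players act simultaneously and observe their parts of the loss $l^t=Fz^t$. Let $L^t=\sum_{i\le t}l^i$ and $\bar z^T=\frac1T\sum_{t\le T}z^t$. The regret of a player with strategies $x^t$ and losses $l^t$ is $\max_{x'}\sum_{t\le T}\langle l^t,x^t-x'\rangle$. In self-play the two regrets sum to $T\epsilon(\bar z^T)$.

We use two known facts.

**Lemma 2.1** ([3]; Lemma 2.2 in [2]). *Let $\hat r_j$ be the instantaneous counterfactual regrets of the decisions $(\hat z_j)$ under a loss $l$. They are linear in $l$ with bounded coefficients, and $\langle\hat r_j,\hat z_j\rangle=0$. For all $z'\in\mathcal Z$,*
$$\langle l,z-z'\rangle=\sum_j\langle\hat r_j,z'[j]\rangle .$$

**Lemma 2.2** (strict complementarity [22]). *Every finite zero-sum matrix game has an equilibrium in which each pure best response has positive probability.*

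### 2.3 Future-Dependent FTRL

Given $L^t$ and weights $\lambda_j^t>0$, FD-FTRL(R) visits the decision points bottom-up. At $j$ it finds the unique scalar $\alpha_j^t$ such that
$$\hat R_j^t[a]=\alpha_j^t-L^t[j,a]-\sum_{j'\in C_{j,a}}\alpha_{j'}^t\qquad\text{satisfies}\qquad\|[\hat R_j^t]^+\|^2=\lambda_j^t. \tag{1}$$
It then plays $\hat z_j^{t+1}=[\hat R_j^t]^+/\beta_j^t$, where $\beta_j^t=\|[\hat R_j^t]^+\|_1$. When $\lambda_j^t$ is the squared norm of CFR's positive regrets, the algorithm is CFR [2].

## 3 Convergence Analysis and its Applications

The weights offer little freedom, as the simplest case shows.

**Example 3.1.** In a matrix game, (1) gives $x^{t+1}=\Pi_\Delta(-L^t/\beta^t)$. This is ordinary Euclidean FTRL. The weight determines one positive learning rate, however many actions there are. An action with larger cumulative loss never gets larger probability.

### 3.1 Feedback Weighting: the Damper

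**Definition 3.2.** Let $0<h\le\frac12$. FD-FTRL(FW) is FD-FTRL(R) with $\lambda_j^0=1$ and
$$\sqrt{\lambda_j^t}=(1-h)\sqrt{\lambda_j^{t-1}}+\|z^t[j]\|. \tag{2}$$

The rule costs one extra norm per decision point. The weights stay below $1/h^2$ and move in both directions, so the monotonicity assumed in [2] is dropped. Our analysis uses the scaled positive regrets and an *energy*:
$$g^t=h[\hat R^{t-1}]^+,\qquad H^t=-h\sum_{\text{roots }j}\alpha_j^{t-1}+\frac{h^2}2\sum_j\lambda_j^{t-1}. \tag{3}$$

**Remark 3.3.** At a fixed point of (2), $g^t=z^t$. In that case (1) is the optimality system of FTRL with the fixed regularizer $\|z\|^2/(2h)$. So FW lags behind an algorithm that has no damping. The next theorem shows that the lag $z^t-g^t$ *reduces* regret.

**Theorem 3.4.** *Against any bounded losses, the regret of a player using FD-FTRL(FW) is at most*
$$C\Big(\frac1h+hT\Big)-\frac12\sum_{t=1}^T\|x^t-g^t\|^2,$$
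*where $g^t$ is that player's part of (3), and $C$ depends only on the tree and the loss bound.*

The proof is in Appendix B.

### 3.2 Convergence Theorems

The lag responds only to changes in the norms $\|z[j]\|$. We therefore exclude motions that preserve all of them.

**Assumption 3.5.** For every face $S$ of $\mathcal Z$, consider the solutions of $\dot z=-P_SFz$ in the affine hull of $S$. Every such solution along which all $\|z[j]\|$ are constant is itself constant.

The circles around the equilibrium of Rock-Paper-Scissors violate the assumption. Such games are exceptional.

**Proposition 3.6.** *Assumption 3.5 holds (i) in every game with $n_j\le2$ for all $j$, and (ii) in almost every game.*

**Theorem 3.7.** *Under Assumption 3.5 there is $h_0>0$ such that, for all $h\le h_0$ and all $T\ge1$, FD-FTRL(FW) in self-play satisfies*
$$\epsilon(\bar z^T)\le\frac{J+4}{2hT}.$$

The proofs are in Appendices C and D. Exploitability is at most $(H^{T+1}+J/2)/(hT)$, so it suffices to bound the energy. We split the energy into an oscillating part and a part that changes only when a player uses a strategy outside the equilibrium supports. An invariance argument in the style of LaSalle shows that FW drains the first part. A separate argument shows that the second part can hardly grow while the first is small.

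For generic payoffs, the oscillation dies out completely.

**Theorem 3.8.** *For almost every game there is $h_1>0$ such that, for all $h\le h_1$, FD-FTRL(FW) in self-play has the following properties.*

1. *The profile $z^t$ converges to a Nash equilibrium.*
2. *Each player's regret is bounded uniformly in $T$.*
3. *If the equilibrium is unique, $z^t$ converges at a geometric rate. This is the case in almost every matrix game.*

The proof is in Appendix E. By Example 3.1, a single learning rate per player is thus enough to damp every oscillation of a generic matrix game.

### 3.3 A Parameter-Free Implementation

The threshold $h_0$ need not be known, because the energy (3) can be computed. Start with $h=\frac12$. In round $t$, before applying (2), check whether $t=1$ or $H^t>2$. If so, halve $h$ until (3) gives $H^t\le1$. The losses, weights and averages are never reset. The players share only their contributions to $H^t$.

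**Corollary 3.9.** *This algorithm has $\epsilon(\bar z^T)=O(1/\sqrt T)$ in every game, and $\epsilon(\bar z^T)=O(1/T)$ under Assumption 3.5. If each decision with $n_j>2$ is first replaced by $n_j-1$ consecutive binary decisions, the rate is $O(1/T)$ in every two-player zero-sum EFG with perfect recall.*

The proof is in Appendix D.

## 4 Conclusions and Future Work

The family that contains CFR also contains an algorithm with rate $O(1/T)$, and the two differ only in their weights. Neither prediction nor alternation is needed for this rate, or for last-iterate convergence in generic games.

The analysis has limits. The thresholds $h_0$ and $h_1$ come from compactness, so we have no explicit bound on the constants, whereas predictive methods do. For non-generic games with larger action sets, the fast rate is proved only under Assumption 3.5 or after splitting the decisions. We ran no experiments and make no claim about practical speed. Explicit constants and an analogue for FD-OMD remain open.

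## A Notation Table

The letter $C$ and the constants in $O(\cdot)$ depend only on the game, and may change from line to line. They never depend on $h$, on time, or on the auxiliary parameters $\kappa,\delta,\Delta,\tau$.

| Symbol | Meaning |
|---|---|
| $\theta^t=-hL^{t-1}$ | scaled cumulative payoff |
| $g^t=h[\hat R^{t-1}]^+$, $\nu^t=h[-\hat R^{t-1}]^+$ | scaled positive and negative regrets |
| $\rho_j^t=\lVert g^t[j]\rVert=h\sqrt{\lambda_j^{t-1}}$ | scaled weight |
| $\Phi^t=-h\sum_{\text{roots}}\alpha_j^{t-1}$ | scaled root value |
| $H^t=\Phi^t+\frac12\lVert g^t\rVert^2$ | energy |
| $d_t=\lVert z^t-g^t\rVert$ | size of the lag |

In this notation,
$$\theta^{t+1}=\theta^t-hl^t,\qquad \rho_j^{t+1}=(1-h)\rho_j^t+h\|z^t[j]\|\in(0,1].$$
Both $g^t[j]$ and $z^t[j]$ are nonnegative multiples of $\hat z_j^t$. Also, $\langle\nu^t,z^t\rangle=0$ and $|\rho_j^{t+1}-\rho_j^t|\le hd_t$.

## B The Energy

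The two lemmas in this section hold for arbitrary losses. They apply to one player or to both together.

### B.1 Basic Identities

**Lemma B.1.** *For every $z'\in\mathcal Z$,*
$$\langle\theta^t-g^t,z'\rangle=\Phi^t-\langle\nu^t,z'\rangle, \tag{4}$$
$$H^t-\langle\theta^t,z'\rangle+\tfrac12\|z'\|^2=\langle\nu^t,z'\rangle+\tfrac12\|g^t-z'\|^2, \tag{5}$$
$$\|z^t-z'\|\le C\|g^t-z'\|. \tag{6}$$

*Proof.* Pair (1) with $z'$. Each non-root $\alpha_j$ appears with coefficients $z'[p_j]$ and $-z'[p_j]$. Hence $\langle\hat R,z'\rangle=\sum_{\text{roots}}\alpha_j-\langle L,z'\rangle$, which is (4). Completing the square gives (5).

Since $z^t[j]$ and $g^t[j]$ are parallel,
$$\|z^t[j]-g^t[j]\|_1=\big|z^t[p_j]-\|g^t[j]\|_1\big|\le|z^t[p_j]-z'[p_j]|+\|z'[j]-g^t[j]\|_1 .$$
Induction from the roots gives (6). ∎

By (5),
$$\max_{z'\in\mathcal Z}\langle\theta^t,z'\rangle\le H^t+J/2. \tag{7}$$
In self-play, the left side at $t=T+1$ equals $hT\epsilon(\bar z^T)$. Also, (4) gives $\Phi^1=-\langle g^1,z^1\rangle\le0$, so $H^1\le Jh^2/2$.

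### B.2 Dissipation

**Lemma B.2.** *Let $b\le c$ and $\kappa>0$, and let $\phi^t$ be any vectors. Suppose that $d_t\le\kappa$ for $b\le t\le c$, and that $\|l^t+z^t-g^t-\phi^t\|\le\kappa$ for $b\le t<c$. Then*
$$H^c-H^b\le h\sum_{t=b}^{c-1}\Big(\langle\phi^t,z^t-z^{t+1}\rangle-\langle l^t,z^t\rangle-\tfrac12d_t^2\Big)+C\kappa^2h\Big(h(c-b)+\log\frac1h\Big).$$

*Proof.* Fix $t$. Put $\tilde l=l^t+z^t-g^t$ and $\tilde g=g^t+h(z^t-g^t)$. Then $\tilde g[j]$ is a multiple of $\hat z_j^t$ with norm $\rho_j^{t+1}$. Let $\hat r_j$ be the counterfactual regrets of $\hat z^t$ under the loss $\tilde l-\phi^t$. They satisfy $\hat r_j\perp\tilde g[j]$ and $\|\hat r_j\|\le C\kappa$.

Apply (4) with $z'=z^{t+1}$ at times $t$ and $t+1$, and then Lemma 2.1:
$$\begin{aligned}\Phi^{t+1}-\Phi^t&\le\langle-h\tilde l+\tilde g-g^{t+1},z^{t+1}\rangle\\&=-h\langle\tilde l,z^t\rangle+h\langle\phi^t,z^t-z^{t+1}\rangle+\sum_j\big\langle\tilde g[j]+h\hat r_j-g^{t+1}[j],\,z^{t+1}[j]\big\rangle.\end{aligned}$$
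By Cauchy–Schwarz and orthogonality, the $j$-th summand is at most
$$\|z^{t+1}[j]\|\Big(\sqrt{(\rho_j^{t+1})^2+C^2h^2\kappa^2}-\rho_j^{t+1}\Big)\le C\kappa^2h\cdot\frac{h\|z^{t+1}[j]\|}{\rho_j^{t+1}+h\kappa}.$$
Since $\|g^{t+1}\|=\|\tilde g\|$, we also have
$$\tfrac12\|g^{t+1}\|^2-\tfrac12\|g^t\|^2-h\langle\tilde l,z^t\rangle=-h\langle l^t,z^t\rangle-\big(h-\tfrac{h^2}2\big)d_t^2 .$$

It remains to sum the fractions. Let $Y_t=(\rho_j^{t+1}-\rho_j^t)/(\rho_j^t+h\kappa)$, which lies in $[-h,1]$. Then
$$\frac{h\|z^t[j]\|}{\rho_j^t+h\kappa}\le Y_t+h\le2\log(1+Y_t)+5h .$$
Sum over $b<t\le c$. The logarithms telescope, and $\rho_j^{c+1}\le\rho_j^{b+1}+(c-b)h\kappa$. So the sum is at most $2\log(1+c-b)+5h(c-b)$. Finally, $\log(1+c-b)\le h(c-b)+\log(1/h)$. ∎

In self-play, $\langle l^t,z^t\rangle=0$. Taking $\phi^t=0$ and $\kappa=C$ gives
$$H^c-H^b\le-\frac h2\sum_{t=b}^{c-1}d_t^2+Ch\Big(h(c-b)+\log\frac1h\Big). \tag{8}$$

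### B.3 Proof for Theorem 3.4

By (7), $h$ times the regret is at most $h\sum_t\langle l^t,x^t\rangle+H^{T+1}+J/2$. Apply Lemma B.2 with $b=1$, $c=T+1$, $\phi^t=0$ and constant $\kappa$. Divide by $h$ and use $\log(1/h)\le1/h$. ∎

## C Games that Satisfy Assumption 3.5

### C.1 Payoffs on Separated Scales

**Lemma C.1.** *Let $P_1,P_2$ be orthogonal projections, and let $r$ be the largest rank of $B=P_1AP_2$ over all payoffs $\omega$. Then there are $r$ leaves for which the vectors $P_1e_{\sigma_i}$ are independent and the vectors $P_2e_{\sigma'_i}$ are independent.*

*Number these leaves in any order, and choose the payoffs so that $A=\sum_{i\le r}\varepsilon^ie_{\sigma_i}e_{\sigma'_i}^\top$. For small $\varepsilon>0$, $B$ has $r$ distinct nonzero singular values. As $\varepsilon\to0$, its left singular vectors converge, up to sign, to the Gram–Schmidt orthonormalization of the $P_1e_{\sigma_i}$.*

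*Proof.* Expand a nonzero $r\times r$ minor of $B$ by the Cauchy–Binet formula. A nonzero term provides the leaves.

For the stated payoffs, $B=UDV^\top$, where $U,V$ are fixed injective matrices and $D=\operatorname{diag}(\varepsilon^i)$. So the $i$-th singular value lies between two positive constant multiples of $\varepsilon^i$. Its left singular vector $\xi_i$ satisfies $\|DU^\top\xi_i\|\le C\|B^\top\xi_i\|\le C\varepsilon^i$. Hence $\langle P_1e_{\sigma_k},\xi_i\rangle=O(\varepsilon)$ for $k<i$.

Every limit of $(\xi_i)$ is therefore an orthonormal basis of the range of $U$ whose $i$-th vector is orthogonal to the first $i-1$ columns of $U$. This determines the basis up to signs. ∎

### C.2 Proof for Proposition 3.6

(i) Argue from the roots. If $z[p_j]$ is constant, then $z[j]$ has constant sum and constant norm. With at most two coordinates, it takes at most two values. By continuity it is constant.

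(ii) There are finitely many faces, so fix $S=S_1\times S_2$ and let $B=P_{S_1}AP_{S_2}$, with largest rank $r$. The characteristic polynomial of $BB^\top$ is a power of the variable times a monic polynomial of degree $r$. The discriminant of the latter is a polynomial in $\omega$, and it is not identically zero by Lemma C.1. So for almost every $\omega$, the nonzero singular values $\gamma_i$ of $B$ are distinct.

Along a solution, $\ddot x=-B\dot y$ and $\ddot y=B^\top\dot x$. Therefore
$$x(s)=x_0+sx_1+\sum_ia_i\cos(\gamma_is+\varphi_i)\,\xi_i$$
with orthonormal $\xi_i$. Suppose that $\|x(s)\|$ is constant. Then $x_1=0$. If some $a_i\ne0$, take the one with the largest $\gamma_i$. It contributes a term of frequency $2\gamma_i$ to $\|x(s)\|^2$, and no other term has that frequency. This is impossible, so $x$ is constant. The same argument applies to $y$. ∎

## D Convergence of the Average Strategy

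In this section, Assumption 3.5 holds unless stated otherwise. A *run* is self-play with fixed $h$. For use in Corollary 3.9, a run may start from any state with $0<\rho_j\le1$ whose cumulative loss is $F$ times a sum of points of $\mathcal Z$. Its first round is numbered 1.

### D.1 Splitting the Energy

Apply Lemma 2.2 to the vertices of $\mathcal X$ and $\mathcal Y$, and let $z^\circ=(x^\circ,y^\circ)$ be the resulting equilibrium. Then $q(z)=\langle Fz^\circ,z\rangle$ is nonnegative on $\mathcal Z$. Its zero set $E$ is a face with $z^\circ$ in its relative interior. Thus $E$ consists of the profiles supported within the support of $z^\circ$.

Put $q_t=q(z^t)$ and $m^t=\langle\theta^t,z^\circ\rangle$. By skew-symmetry and (7),
$$m^{t+1}=m^t+hq_t,\qquad0\le m^t\le H^t+J/2. \tag{9}$$

Write $z^t$ as a convex combination of vertices. Every vertex $v$ used has $\langle\nu^t,v\rangle=0$. The vertices outside $E$ have total weight at most $Cq_t$. Dropping them and renormalizing gives $z_E^t\in E$ with
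$$\|z^t-z_E^t\|\le Cq_t,\qquad\langle\nu^t,z_E^t\rangle=0. \tag{10}$$
This defines $z_E^t$ whenever $q_t$ is below a positive constant of the game.

Next, define the polytope
$$K=\{k\in E:\ \langle Fk,z'\rangle=0\text{ for all }z'\in E\},$$
which contains $z^\circ$. For $k\in K$ and $z\in\mathcal Z$, the vertex decomposition gives $|\langle Fk,z\rangle|\le Cq(z)$. Let
$$f^t=\max_{k\in K}\big\{\langle\theta^t,k\rangle-\tfrac12\|k\|^2\big\},\qquad u^t=H^t-f^t .$$
The maximizer is $k^t=\Pi_K\theta^t$. By (5),
$$u^t=\min_{k\in K}\big\{\langle\nu^t,k\rangle+\tfrac12\|g^t-k\|^2\big\}\ge0, \tag{11}$$
and $k^t$ attains the minimum. Together with (6), this gives
$$\|g^t-k^t\|,\ \ \|z^t-k^t\|,\ \ d_t,\ \ q_t\ \le\ C\sqrt{u^t}. \tag{12}$$

On $K$, the linear function $\langle\theta^{t+1}-\theta^t,k\rangle=h\langle Fk,z^t\rangle$ is $O(hq_t)$. Hence $\|P_K(\theta^{t+1}-\theta^t)\|\le Chq_t$ as well. Since $\Pi_K\theta$ depends only on $P_K\theta$ and is nonexpansive,
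$$|f^{t+1}-f^t|+\|k^{t+1}-k^t\|\le Chq_t. \tag{13}$$

### D.2 Oscillations Are Detected

**Lemma D.1.** *For every $\delta>0$ there is an integer $\tau\ge2$ with the following property. If $h\le1/\tau$, and $H^t\le2$ and $u^t\ge\delta$ hold on $\lceil\tau/h\rceil$ consecutive rounds of a run, then $h\sum(d_t^2+q_t)\ge1/\tau$ over these rounds.*

*Proof.* Suppose that there is a counterexample for each $\tau$. Give each round duration $h$, so that all sequences become step functions of $s\in[0,\tau)$. As $\tau\to\infty$, both $d$ and $q$ tend to zero in $L^1$ on bounded intervals.

*Step 1: a limiting trajectory.* By (5) and (9), $\langle\nu^t,z^\circ\rangle\le2+J/2$. So $\nu^t$ is bounded on the support of $z^\circ$. By (4), $\vartheta^t=P_E\theta^t$ is then bounded. Its increments are $O(h)$.

By (4) and (10), $z_E^t$ maximizes $\langle\theta^t-g^t,\cdot\rangle$ over $E$. This means that $z_E^t=\Pi_E(\theta^t-g^t+z_E^t)$. Nonexpansiveness gives
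$$\|z^t-\Pi_E\vartheta^t\|\le d_t+Cq_t .$$
This bound is trivial when $q_t$ is too large for (10) to apply.

By Arzelà–Ascoli, a subsequence of the $\vartheta$ converges locally uniformly to a bounded Lipschitz function on $[0,\infty)$. The limit satisfies
$$\dot\vartheta=-P_EFz,\qquad z=\Pi_E\vartheta .$$
Every $\|z(s)[j]\|$ is constant, because $\big|\|z^t[j]\|-\rho_j^t\big|\le d_t$ and $|\rho_j^{t+1}-\rho_j^t|\le hd_t$.

*Step 2: the limit is at rest.* A Lipschitz function has derivative zero at almost every point of any given level set. For a face $S$ of $E$, let $I_S$ be the set of times at which $z(s)$ lies in the relative interior of $S$. On $I_S$, we have $P_S(\vartheta-z)=0$, and $z-P_Sz$ is constant. Hence $\dot z=-P_SFz$ almost everywhere on $I_S$.

If a polynomial in $z(s)$ is constant almost everywhere on $I_S$, then its derivative along the field $-P_SFz$ vanishes almost everywhere on $I_S$. That derivative is again a polynomial, so we can iterate, starting from $\|z[j]\|^2$.

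Thus, for almost every $s\in I_S$, all derivatives of all $\|z[j]\|^2$ along this field vanish at $z(s)$. The solution of the linear equation through $z(s)$ is analytic, so it has constant norms. Assumption 3.5 gives $P_SFz(s)=0$. The sets $I_S$ cover all times, so $\dot z=0$ almost everywhere, and $z(s)\equiv k$ for some $k\in E$.

*Step 3: contradiction.* Since $\vartheta$ is bounded, $P_EFk=0$. For $z'\in E$, we get $\langle Fk,z'\rangle=\langle Fk,z^\circ\rangle=-q(k)=0$. So $k\in K$.

In each counterexample, pick a round in the first unit of time with $d_t^2+q_t\le1/\tau$. Along the subsequence, $g^t\to k$ and $z_E^t\to k$. By (10), (11) and the bound on $\nu^t$,
$$u^t\le\langle\nu^t,k-z_E^t\rangle+\tfrac12\|g^t-k\|^2\to0 .$$
This contradicts $u^t\ge\delta$. ∎

### D.3 Two Bounds on Long Intervals

Fix $\delta$ and its $\tau$. Call $\lceil\tau/h\rceil$ consecutive rounds a *window*. Let $\eta=Ch(\tau+\log(1/h))$ bound the last term of (8) over at most $\lceil\tau/h\rceil$ steps. Take $h\le1/\tau$ so small that $\eta\le1/(8\tau)$.

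**Lemma D.2.** *(a) If $H^t\le2$ and $u^t\ge\delta$ for $b<t<c$, then*
$$H^c-H^b\le2\eta+2\tau\eta\,(m^c-m^b).$$
*(b) If $u^t\le\Delta\le1$ for $b\le t\le c$, then*
$$H^c-H^b\le u^c+\eta+C\sqrt\Delta\,(m^c-m^b).$$

*Proof.* (a) Split the steps into the first step, full windows, and a remainder. The first step and the remainder each add at most $\eta$. By Lemma D.1, each full window satisfies one of two conditions:

- $h\sum d_t^2\ge1/(2\tau)$. Then $H$ falls by at least $1/(8\tau)$, by (8).
- $h\sum q_t\ge1/(2\tau)$. Then $H$ rises by at most $\eta\le2\tau\eta\cdot h\sum q_t$.

Summing and using (9) proves (a).

(b) Let $N=\lceil1/h\rceil$. If $c\le b+N$, the claim follows from (8). Otherwise, fix $t$ with $b+N\le t<c$, and put $t'=t-N$ and $k=k^{t'}$. By (12) and (13), the points $g^i,z^i$ for $t'\le i\le t$ and the point $k^{t+1}$ all lie within $C\sqrt\Delta$ of $k$.

Let $v$ be a vertex in the decomposition of $z^t$. By (4) and (11),
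$$\langle\theta^t-g^t,v-k\rangle\ge0,\qquad\langle\theta^{t'}-g^{t'},v-k\rangle\le\langle\nu^{t'},k\rangle\le\Delta .$$
Subtracting gives $\langle\theta^{t'}-\theta^t,v-k\rangle\le C\sqrt\Delta$. Here $\theta^{t'}-\theta^t=hN\,Fk+O(\sqrt\Delta)$, with $1\le hN\le2$, and $\langle Fk,k\rangle=0$. So $\langle Fk,v\rangle\le C\sqrt\Delta$, and hence $\langle Fk^{t+1},v\rangle\le C\sqrt\Delta$.

The last inner product is zero for $v\in E$, and the other vertices have weight at most $Cq_t$. Therefore
$$f^{t+1}-f^t\le\langle\theta^{t+1}-\theta^t,k^{t+1}\rangle=h\langle Fk^{t+1},z^t\rangle\le C\sqrt\Delta\,hq_t .$$
Sum over $t$, and use $H^c=u^c+f^c$ and $f^{b+N}\le H^{b+N}\le H^b+\eta$. ∎

### D.4 Proof for Theorem 3.7

**Lemma D.3.** *There is $h_0>0$ such that every run with $h\le h_0$ and $H^1\le1$ has $H^t\le2$ for all $t$.*

*Proof.* We will choose $\Delta\le1$, then $\delta\le\Delta/4$, and then $h_0$. Suppose that $H^t\le2$ for all $t<T$. By (9), $m^T-m^1\le C$.

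Call a round in $[1,T]$ *low* if $u^t<\delta$, and *high* if $u^t>\Delta$. An *excursion* is a maximal interval of non-low rounds that contains a high round.

Suppose that an excursion follows the low round $b$ and contains the high round $c$. By Lemma D.2(a), for small $h$,
$$f^b-f^c=(u^c-u^b)-(H^c-H^b)\ge\Delta-\delta-C\tau\eta\ge\Delta/2 .$$
By (13), $m^c-m^b\ge\Delta/C$. These intervals are disjoint, so there are at most $C/\Delta$ excursions.

Cut $[1,T]$ at every low round adjacent to an excursion, and at the last low round if there is one. This gives at most $C/\Delta$ pieces. Each piece is of one of two kinds:

- It has no low round in its interior, and Lemma D.2(a) applies.
- It has no high round and ends at a low round, and Lemma D.2(b) applies with $u^c<\delta$.

Adding the bounds gives
$$H^T-H^1\le C\sqrt\Delta+\frac{C\delta}\Delta+C\eta\Big(\frac1\Delta+\tau\Big).$$
Choose $\Delta$ to make the first term at most $1/3$. Choose $\delta$ to do the same for the second term; this fixes $\tau$. Since $\eta\to0$ as $h\to0$, the third term is at most $1/3$ for all small $h$. None of these choices depends on $T$ or on the run. So $H^T\le2$, and the lemma follows by induction. ∎

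For the initialization of Definition 3.2, $H^1\le Jh^2/2\le1$ when $h$ is small. Lemma D.3 and (7) then give $hT\epsilon(\bar z^T)\le2+J/2$. This proves Theorem 3.7. ∎

### D.5 Proof for Corollary 3.9

Halving $h$ leaves $z^t$ unchanged and replaces $H$ by $\Phi/2+\|g\|^2/8\le H/2$. So every adjustment terminates and starts a new run with energy at most 1. After the check in each round, $H^t\le2$. By (7), $\epsilon(\bar z^T)\le(J+4)/(2hT)$, where $h$ is the value after the check in round $T+1$.

Inequality (8) holds in every game. It shows that $H\le C$ when an adjustment begins, so each adjustment divides $h$ by a bounded factor. It also shows that a run ending by round $T+1$ has $1\le Ch(hT+\log(1/h))$, which forces $h\ge1/(C\sqrt T)$. This gives the rate $O(1/\sqrt T)$.

Under Assumption 3.5, Lemma D.3 shows that a run with $h\le h_0$ never ends. So $h$ changes finitely often, and the rate is $O(1/T)$.

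Splitting a decision into binary ones changes the strategy polytope by a linear isomorphism that preserves losses and exploitability. Proposition 3.6(i) then gives the last claim. ∎

## E Convergence of the Current Strategy

### E.1 The Pruned Game

Delete every node that has probability zero under $z^\circ$. Let $\mathcal J^\circ$ be the set of remaining decision points, and let $\Sigma$ be the set of remaining sequences. This *pruned game* has strategy space $\mathcal Z^\circ=\mathcal X^\circ\times\mathcal Y^\circ\subset\mathbb R^\Sigma$. Its matrices $A^\circ,F^\circ$ are the submatrices of $A,F$ indexed by $\Sigma$.

Restriction to $\Sigma$ maps $E$ onto $\mathcal Z^\circ$, and
$$\langle Fz,z'\rangle=\langle F^\circ z_\Sigma,z'_\Sigma\rangle\qquad\text{for }z,z'\in E. \tag{14}$$
So $z^*=(x^*,y^*)=z^\circ_\Sigma$ is strictly positive, and $F^\circ z^*$ is orthogonal to $\mathcal Z^\circ$. Write $Q=P_{\mathcal Z^\circ}=Q_1\oplus Q_2$ and $B=Q_1A^\circ Q_2$. We regard $B$ as a map between the two direction spaces.

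**Lemma E.1.** *In almost every game, $B$ is invertible, its singular values are distinct, and $\langle x^*,\xi\rangle\ne0$ for every left singular vector $\xi$.*

*Proof.* There are finitely many possible pruned trees, so fix one.

On the relative interior of $\mathcal Z^\circ$, let $\mathcal O(z)$ be the distribution over leaves. Each action probability is a ratio of two sums of leaf probabilities. So $\mathcal O$ has a smooth left inverse, and its derivative is injective. Hence $(z,\omega)\mapsto D\mathcal O(z)^\top\omega$ is a submersion.

By the parametric transversality theorem [23], zero is a regular value of $z\mapsto D\mathcal O(z)^\top\omega$ for almost every $\omega$. That is, every critical point of $\langle\omega,\mathcal O(z)\rangle=x^\top A^\circ y$ is nondegenerate. The point $z^*$ is critical, with Hessian $\left(\begin{smallmatrix}0&B\\B^\top&0\end{smallmatrix}\right)$. So $B$ is invertible. Let $r$ be its size. If $r=0$, we are done.

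Whenever $B$ is invertible, the equation $Q_2A^{\circ\top}x^*=0$ defines a unique $x^*$ in the affine hull of $\mathcal X^\circ$, and $x^*$ is rational in $\omega$. The two remaining claims together say that
$$\det\big[Q_1x^*,\ (BB^\top)Q_1x^*,\ \dots,\ (BB^\top)^{r-1}Q_1x^*\big]\ne0 .$$
This determinant is rational in $\omega$, so one example suffices. The example need not have $x^*\ge0$.

Take the payoffs of Lemma C.1. Then $x^*$ is determined by $x^*[\sigma_i]=0$ for all $i\le r$. It does not depend on $\varepsilon$ or on the order of the leaves.

The point $x_0=x^*-Q_1x^*$ has the least norm in the affine hull, and it is strictly positive. Indeed, by induction from the bottom, the least squared norm in the subtree of $j$ is $M_jx[p_j]^2$ for some $M_j>0$. It is attained by splitting $x[p_j]$ in proportion to $(1+\sum_{j'\in C_{j,a}}M_{j'})^{-1}$. Thus
$$\langle Q_1x^*,Q_1e_{\sigma_i}\rangle=-x_0[\sigma_i]\ne0\qquad\text{for all }i .$$

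So the projection of $Q_1x^*$ onto the span of any nonempty subfamily of the $Q_1e_{\sigma_i}$ is nonzero. Start with the whole family. Choose a vector with a nonzero coefficient in this projection, put it last, remove it, and repeat.

In the resulting order, the projection onto the first $i$ vectors is not in the span of the first $i-1$. Hence $x^*$ has a nonzero inner product with every Gram–Schmidt vector. Lemma C.1 now gives the example for small $\varepsilon$. ∎

From now on, the game satisfies Assumption 3.5 and the conclusions of Lemma E.1. Then $G=QF^\circ Q$ is invertible on the direction space, so (14) gives
$$K=\{k\in E:\ k_\Sigma=z^*\}. \tag{15}$$

### E.2 Local Contraction

**Lemma E.2.** *There are $\delta_0>0$ and $\zeta\in(0,1)$ such that the following holds for all small $h$. Let $c=b+\lceil1/h\rceil$, $U=\max_{b\le t\le c}u^t$ and $\mu=m^{c+1}-m^b$. If $U\le\delta_0$, then*
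$$u^c\le\zeta u^b+C\mu\qquad\text{and}\qquad U\le2u^b+C\mu .$$

*Proof.* We may assume that $U>0$. Put
$$\chi_t=d_t+q_t,\qquad\Xi=h\sum_{t=b}^{c-1}\chi_t,\qquad D=h\sum_{t=b}^{c-1}d_t^2,\qquad w^t=Q(g^t_\Sigma-z^*).$$
By (12) and (15), for small $\delta_0$ the point $z_E^t$ is defined and $g^t$ is positive on $\Sigma$. By (10), both $g^t_\Sigma$ and $(z_E^t)_\Sigma$ equal $z^*+w^t+O(\chi_t)$.

*Step 1: a linear recursion.* For $(j,a)\in\Sigma$, (1) reads
$$g^t[j,a]=\theta^t[j,a]+h\alpha_j^{t-1}-\sum_{j'\in C_{j,a}}h\alpha_{j'}^{t-1}.$$
The $\alpha$-terms of points in $\mathcal J^\circ$ form a combination of the constraint normals of $\mathcal Z^\circ$, so $Q$ annihilates them.

Consider $j'\notin\mathcal J^\circ$ with $p_{j'}\in\Sigma$. Under every profile in $E$, the opponent never plays to $j'$. So $Fz_E^t$ vanishes at and below $j'$, and $\theta$ changes there by $O(hq_t)$ per round. The scaled weights change by $O(hd_t)$.

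In (1), $\alpha_j$ is 1-Lipschitz in $\sqrt{\lambda_j}$, and 1-Lipschitz in the maximum norm of the local loss. So $h\alpha_{j'}$ changes by $O(h\chi_t)$ per round. Also, $(Fz^t)_\Sigma=F^\circ(z_E^t)_\Sigma+O(q_t)$ and $QF^\circ z^*=0$. Therefore
$$w^{t+1}=w^t-hGw^t+O(h\chi_t).$$
By the discrete Gronwall inequality, for $0\le s<1$ and $t=b+\lfloor s/h\rfloor$,
$$w^t=\exp(-sG)w^b+O(\Xi+h\|w^b\|). \tag{16}$$

*Step 2: the weights control $w$.* Sum $(\rho_j^t)^2$ over player 1's points in $\mathcal J^\circ$. The entries of $g^t$ at these points that lie outside $\Sigma$ are $O(\chi_t)$. So the sum equals
$$\|x^*\|^2+2\langle(x^*,0),w^t\rangle+O(\chi_t+\|w^t\|^2).$$
It also varies by only $O(\Xi)$ on $[b,c]$. With (16) and $\Xi\le C$, this gives
$$\min_{y\in\mathbb R}\int_0^1\big|\langle(x^*,0),\exp(-sG)w^b\rangle-y\big|\,ds\le C\big(\Xi+h\|w^b\|+\|w^b\|^2\big).$$

Let $\gamma_i$ be the singular values of $B$, and let $(a_i,a_i')$ be the coordinates of $w^b$ in the left and right singular bases. The inner product under the integral is
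$$\sum_i\langle x^*,\xi_i\rangle\,(a_i\cos\gamma_is-a_i'\sin\gamma_is).$$
By Lemma E.1, it is constant only if $w^b=0$. So the left side of the inequality is a norm of $w^b$, and is at least $\|w^b\|/C$.

Since $\|w^b\|\le\sqrt{2\delta_0}$, for small $h$ and $\delta_0$ the last two terms on the right can be absorbed. Using (16) again, $\|w^t\|\le C\Xi$ for $b\le t<c$.

*Step 3: $w$ controls $u$.* Let $k$ be the profile that uses the decisions of $z^\circ$ on $\mathcal J^\circ$ and the decisions $\hat z_j^t$ elsewhere. Each of its two strategies, played against $z^\circ$, gives the same outcome as $z^\circ$. So $q(k)=0$, and $k\in K$ by (15).

Every action that $k$ uses has $g^t>0$, so $\langle\nu^t,k\rangle=0$. On $\mathcal J^\circ$, $k$ differs from $z^t$ by $O(\|w^t\|+\chi_t)$. This bound propagates to the other points, where the local decisions agree. By (11), $u^t\le C(\|w^t\|+\chi_t)^2$.

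Some round $t_*\in[b,c)$ has $\chi_{t_*}\le\Xi$. By Step 2 and Cauchy–Schwarz,
$$u^{t_*}\le C\Xi^2\le C_1D+C\mu \tag{17}$$
for a constant $C_1>0$ of the game.

*Step 4: dissipation.* By (12), Lemma B.2 applies with $\phi^t=Fk^t$ and $\kappa=C\sqrt U$. We have $|\langle Fk^t,z^t-z^{t+1}\rangle|\le C(q_t+q_{t+1})$. With (13), for $b\le b'\le c'\le c$,
$$u^{c'}\le u^{b'}-\frac h2\sum_{t=b'}^{c'-1}d_t^2+C\mu+\eta'U,\qquad\eta'=Ch\log\frac1h .$$
For small $h$, this gives $U\le2u^b+C\mu$. Taking $c'=c$, with $b'=b$ and then with $b'=t_*$, we get from (17)
$$u^c\le u^b-\tfrac12D+C\mu+2\eta'u^b,\qquad u^c\le C_1D+C\mu+2\eta'u^b .$$
Eliminating $D$ yields
$$u^c\le\Big(1-\frac1{1+2C_1}+2\eta'\Big)u^b+C\mu .$$
Since $\eta'\to0$ as $h\to0$, the lemma follows. ∎

### E.3 Proof for Theorem 3.8

Take $h$ small. By Lemma D.3 and (9), $H^t\le2$ for all $t$, and $\sum_tq_t<\infty$.

*Convergence.* Use Section D.3 with $\delta=\delta_0/2$. Suppose that $u^t\ge\delta$ for all large $t$. Late windows have $h\sum q_t<1/(2\tau)$, so each of them lowers $H$ by at least $1/(8\tau)$. This contradicts $H^t\ge-J/2$. So $u^t<\delta$ infinitely often.

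For large $t$, let $b\le t$ be the last such round. Lemma D.2(a) and (13) give
$$u^t\le\delta+2\eta+C(m^t-m^b).$$
If $h$ is so small that $2\eta<\delta$, this is at most $\delta_0$ for all large $t$.

Now apply Lemma E.2 to consecutive intervals. Their values of $\mu$ are summable, so $\sum_tu^t<\infty$. By (13), $k^t$ converges, and by (12), $z^t$ has the same limit. This is also the limit of $\bar z^T$, so it is an equilibrium by Theorem 3.7.

*Regret.* Let $V$ be the value of the game. For $(k_x,k_y)\in K$ and $(x',y')\in E$, we have $x'^\top Ak_y=k_x^\top Ay'$. Taking $y'=y^\circ$ shows that both sides equal $V$. Expanding the bilinear form around $k^t$ and using (12) gives
$$|x^{t\top}Ay^t-V|\le C(u^t+q_t),$$
which is summable. Each player's regret is at most the sum of these terms plus $T\epsilon(\bar z^T)$, so it is bounded.

*Linear rate.* If the equilibrium is unique, then $z^t\to z^\circ$. For a vertex $v\notin E$, (4) gives
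$$\langle\nu^t,v\rangle\ge\langle\theta^t-g^t,z^\circ-v\rangle=h\sum_{i<t}\langle Fz^i,v-z^\circ\rangle+O(1).$$
The summands tend to $q(v)>0$, so the right side tends to infinity. Hence $v$ is eventually absent from the decomposition of $z^t$, and $q_t=0$ for all large $t$. From then on, $k^t=z^\circ$ and $\mu=0$. Lemma E.2 and (12) give geometric convergence.

Finally, let $z$ be any equilibrium. Then $\langle Fz,\cdot\rangle\ge0$ on $\mathcal Z$, while $\langle Fz,z^\circ\rangle=-q(z)\le0$. So $z\in E$. Moreover, $\langle Fz,\cdot\rangle$ vanishes at a relative interior point of $E$, and hence on all of $E$. Thus $z\in K$. In a matrix game, $\Sigma$ is the whole support of $z^\circ$, so (15) gives $K=\{z^\circ\}$ and the equilibrium is unique. ∎
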